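\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ugr}{\mathcal{U}_{\rm gr}}
\newcommand{\Ucl}{\mathcal{U}_{\rm cl}}
\newcommand{\Uint}{\mathcal{U}_{\rm int}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Recovery Thresholds for Fair Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ksam} proved that spectral clustering (SC) with fairness constraints approximately recovers a planted fair clustering in a stochastic block model with demographic groups. They require $c-d\gtrsim\sqrt{a\ln n/n}$, where $a$ is the largest edge probability and $c-d$ is the cluster signal between different groups. We show that the same algorithms succeed already for $c-d\gg\sqrt a/n$, provided that the total cluster signal at a vertex is large enough. The eigengap may then be polynomially smaller than the norm of the noise. For fixed numbers of clusters and groups, comparable edge probabilities and degrees above the connectivity threshold, we prove that the normalized algorithm is consistent whenever any estimator is. For sparse graphs we also determine its exact error exponent and its sharp threshold for exact recovery. Our main bound allows growing numbers of clusters and groups, and it confirms the suspicion of Kleindessner et al.\ that their dependence on the number of clusters can be improved.
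\end{abstract}

\section{Introduction}

In social networks, the strongest community structure is often demographic, and a clustering algorithm may simply return the demographic groups. To rule this out, \citet{chier} ask that the groups be represented proportionally in all clusters. \citet{ksam} built this requirement into spectral clustering (SC) as a linear constraint. They analyzed the resulting algorithms on a stochastic block model (SBM) with $h$ groups and $k$ fair clusters and obtained a polynomially small misclassification rate.

Their analysis, like its extension by \citet{gupta}, needs an eigengap that exceeds the norm of the noise. This gap is governed by the edges between different groups alone. Hence the guarantee is lost when those edges carry little signal, however clearly the clusters can be seen inside each group. Two questions arise: a) \emph{How much signal does fair SC need?} b) \emph{Could another method do with less?}

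This paper makes the following contributions:
\begin{itemize}
\item We replace the eigengap condition by two weaker ones (Theorem~\ref{thm:main}). One concerns the placement of a single vertex, and the other the matching of clusters across groups. The required between-group signal drops by a factor of up to $\sqrt{n\ln n}$. For the normalized algorithm we also save a factor of $k$. Under the original hypothesis, both algorithms make no error at all if $h\le\sqrt n$.
\item For fixed $k$ and $h$ and sparse graphs, we find the error exponent of the normalized algorithm with its leading constant, and its threshold for exact recovery (Theorem~\ref{thm:sharp}). Both remain valid for these very small eigengaps.
\item We prove a lower bound for all estimators (Theorem~\ref{thm:lower}). For fixed $k$ and $h$ and comparable edge probabilities, both of our conditions are necessary (Corollary~\ref{cor}).
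\end{itemize}

\noindent\textbf{Notation~~} We write $[n]=\{1,\dots,n\}$ and $\one$ for an all-ones vector. The $i$-th row of a matrix $B$ is $B_i$. By $\|\cdot\|$ we mean the Euclidean or operator norm and by $\|\cdot\|_F$ the Frobenius norm. For a random scalar or vector, $\|X\|_{L^p}=(\Ex\|X\|^p)^{1/p}$.

\section{Spectral Clustering}

Consider a graph on $[n]$ with adjacency matrix $W$, degrees $d_i$, degree matrix $D=\diag(d_i)$ and Laplacian $L=D-W$. SC minimizes $\Tr(H^TLH)$ over $H\in\R^{n\times k}$ with $H^TNH=I_k$ and runs $k$-means on the rows of a minimizer \citep{lux}. \emph{Unnormalized} SC takes $N=I_n$, and \emph{normalized} SC takes $N=D$. Multiplying $N$ by a positive number only rescales $H$.

We allow any $(1+M)$-approximation algorithm for $k$-means. It returns $k$ centers whose cost is at most $1+M$ times the optimum, and each row is assigned to a nearest center.

\section{The Fairness Constraints}

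Let $V_1,\dots,V_h$ be a known partition of $[n]$ into groups. A cluster represents all groups proportionally exactly if its indicator vector belongs to
\[
\mathcal F=\Big\{v\in\R^n:\ \sum_{i\in V_s}v_i=\frac{|V_s|}{n}\sum_{i=1}^nv_i\ \text{ for all }s\in[h]\Big\}.
\]
Algorithms 2 and 3 of \citet{ksam} restrict SC to this subspace. We analyze them without modification and state them together.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Fair SC} (unnormalized: $N=I_n$; normalized: $N=D$)
\begin{itemize}
\item Find $H\in\R^{n\times k}$ with columns in $\mathcal F$ that minimizes $\Tr(H^TLH)$ subject to $H^TNH=I_k$, by computing the bottom $k$ eigenvectors of the pair $(L,N)$ restricted to $\mathcal F$.
\item Cluster the rows of $H$ with $k$-means.
\end{itemize}}}

\section{Analysis on the Fair Stochastic Block Model}

We work in the setting of Theorem~1 of \citet{ksam}. Let $k,h\ge2$. The unknown clusters $C_1,\dots,C_k$ are such that each \emph{cell} $V_s\cap C_l$ has $m=n/(kh)$ vertices. Edges appear independently, with probabilities $a>b>c>d\ge0$ given by the following table.
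\begin{center}
\begin{tabular}{l|cc}
 & same cluster & different clusters\\\hline
same group & $a$ & $b$\\
different groups & $c$ & $d$
\end{tabular}
\end{center}
All parameters may depend on $n$. Misclassified vertices are counted under the best permutation of the cluster labels. Put
\begin{gather*}
\mu_1=m\big(a+(h-1)c\big),\qquad \mu_2=m\big(b+(h-1)d\big),\\
\Delta=\mu_1+(k-1)\mu_2,\qquad \theta=\mu_1-\mu_2,\qquad g=\frac nk(c-d).
\end{gather*}
The expected degree is $\Delta-a$, and $\theta$ measures the preference of a vertex for its own cluster. The $k$-th eigengap of the expected Laplacian on $\mathcal F$ lies in $[g/2,g]$. Our results are stated in terms of two signal-to-noise ratios,
\[
\rho=\frac{\theta^2}{\Delta}\qquad\text{and}\qquad\sigma=\frac{m\,g^2}{\Delta}.
\]
The Davis--Kahan theorem leads to the ratio $g^2/\Delta$. Our main gain is the factor $m$ in $\sigma$.

\begin{theorem}[Fair SC succeeds with a small eigengap]\label{thm:main}
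For every $r>0$ there is $\widehat C=\widehat C(r)$ with the following property. Let $\delta\in[n^{-r},1/2]$ and $q=\lceil\ln(kh/\delta)\rceil$, and suppose that
\begin{equation}\label{cond}
\rho\ge\widehat C\big((1+M)k+q\big)\qquad\text{and}\qquad\sigma\ge\widehat C(1+M)kq .
\end{equation}
\begin{itemize}
\item \textbf{Normalized fair SC.} If $\Delta\ge\widehat C\ln n$, then with probability at least $1-\delta$ the number of misclassified vertices is at most
\begin{equation}\label{bound}
n\,e^{-\rho/\widehat C}+\widehat C\,\frac{nq}{\sigma}.
\end{equation}
If in addition $\sigma\ge\widehat Chq$, the second term can be omitted.
\item \textbf{Unnormalized fair SC.} The same conclusions hold if $\rho\ge\widehat C\ln n$.
\end{itemize}
\end{theorem}

The next theorem identifies the constant in the exponent. Let $J=(\sqrt{\mu_1}-\sqrt{\mu_2})^2$, so that $\rho/4\le J\le k\rho$.

\begin{theorem}[Exact exponent and exact recovery]\label{thm:sharp}
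Fix $k,h,M$ and $\varepsilon>0$. Suppose that $a\to0$, $a=O(b)$, $\Delta\ge(1+\varepsilon)\ln n$, $J\to\infty$ and $\sigma\to\infty$. With probability tending to one, normalized fair SC misclassifies
\begin{itemize}
\item no vertex, if $J\ge(1+\varepsilon)\ln n$;
\item $n\exp(-(1+o(1))J)$ vertices, a number tending to infinity, if $J\le(1-\varepsilon)\ln n$.
\end{itemize}
\end{theorem}

\begin{theorem}[Lower bound for all estimators]\label{thm:lower}
Let $a<1$ and
\[
\rho^*=m\Big[\frac{(a-b)^2}{a}+(h-1)\frac{(c-d)^2}{c}\Big],\qquad \sigma^*=(h-1)m^2\,\frac{(c-d)^2}{c}.
\]
For every estimator, even one that knows $a,b,c,d$, there is a ground-truth clustering with cells of size $m$ for which the expected fraction of misclassified vertices is at least
\[
\frac18\exp\Big(-\frac{8\min\{\rho^*,\sigma^*\}}{(1-a)^2}\Big).
\]
\end{theorem}

Call an estimator \emph{weakly consistent} if this expected fraction tends to zero uniformly over the ground truth.

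\begin{corollary}[Normalized fair SC has the optimal consistency threshold]\label{cor}
Fix $k,h,M$ and $\varepsilon>0$. Suppose that $a=O(c)$, $a\le1-\varepsilon$ and $\Delta\ge(1+\varepsilon)\ln n$. The following are equivalent:
(i) some estimator is weakly consistent;
(ii) normalized fair SC is weakly consistent;
(iii) $n(a-b+c-d)^2/a\to\infty$ and $n^2(c-d)^2/a\to\infty$.
\end{corollary}

Some remarks are in order.
\begin{enumerate}
\item \emph{Comparison with the original theorem.} Let $\rho_0=n(c-d)^2/(ak^2)$. For the unnormalized algorithm, \citet{ksam} assume
\begin{equation}\label{old}
\rho_0\ge C'(1+M)k\ln n
\end{equation}
with a large constant $C'$, and bound the number of errors by $O((1+M)n\ln n/\rho_0)$. For the normalized algorithm, their hypothesis and their bound both have another factor of $k$, and they suspected that neither is tight in $k$.

Since $\theta\le\Delta\le an$ and $g\le2\theta$, we have $\Delta\ge\rho\ge\rho_0/4$ and $\sigma\ge m\rho_0$. Thus \eqref{old} implies the hypotheses of Theorem~\ref{thm:main} for \emph{both} algorithms, with $\delta=n^{-r}$. The resulting bound $O(n\ln n/(m\rho_0))$ is smaller by a factor of $m$ in the unnormalized case and $mk$ in the normalized case. If $h\le\sqrt n$, then $mk\ge h$, so the second term in \eqref{bound} can be omitted and recovery is exact.

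\item \emph{New regimes.} Fix $k,h,M$. If $a>b>c$ are constants, both algorithms recover the clusters exactly with probability tending to one as soon as $c-d\gg1/n$. By Theorem~\ref{thm:lower} this is optimal for $a<1$, whereas \eqref{old} needs $c-d\gtrsim\sqrt{\ln n/n}$. If $a,b,c$ are constant multiples of $\ln n/n$ and $J\ge(1+\varepsilon)\ln n$, the normalized algorithm does so for $c-d\gg\sqrt{\ln n}/n^{3/2}$, whereas \eqref{old} needs $c-d\gtrsim\ln n/n$. Here the eigengap can be close to $\sqrt{\ln n/n}$, while $\|W-\Ex W\|$ has order $\sqrt{\ln n}$.

\item \emph{Other roundings.} If the $k$-means routine returns an arbitrary $(1+M)$-approximate partition, without assigning rows to nearest centers, our proof gives $O((1+M)n(1/\rho+q/\sigma))$ errors. This still implies the original theorem.

\item \emph{The constant $J$} describes the algorithm and need not be the best possible exponent. Testing the label of one vertex with the help of the group labels has the Chernoff--Hellinger exponent $m[(\sqrt a-\sqrt b)^2+(h-1)(\sqrt c-\sqrt d)^2]$ \citep[see][]{as}. By the Cauchy--Schwarz inequality this is at least $J$, with equality if and only if $ad=bc$.
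\end{enumerate}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. We use a resolvent to reduce the eigenproblem exactly to a $kh\times kh$ problem indexed by cells. There are then two difficulties. First, the reduced matrix must be shown to fluctuate only on the scale $\sqrt{\Delta/m}$. Second, the noise shifts its eigenvalues, possibly by far more than $g$. We do not compute these shifts. We observe that the two competing eigenvalues are shifted equally when $c=d$, by symmetry, and we control their difference by interpolating in $c$. Appendices~\ref{app:sharp} and~\ref{app:lower} contain the remaining proofs.

\section{Related Work}

\textbf{Spectral clustering and block models~~}
Our treatment of approximate $k$-means starts from the argument of \citet{lr}. Exact recovery by unconstrained SC was established through entrywise eigenvector bounds by \citet{afwz}, \citet{swz}, \citet{lei} and \citet{dls}. The last paper obtains the sharp threshold for both Laplacians with two equal blocks. \citet{zhang} found the exact error exponent of adjacency-based SC, and his result is the model for Theorem~\ref{thm:sharp}. Appendix~\ref{app:sharp} uses his truncation idea and a resampling form of the leave-one-out method of \citet{afwz}. In these analyses the relevant eigengap dominates $\|W-\Ex W\|$.

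Optimal recovery in general SBMs is possible with likelihood-based methods \citep{as,lwy}. One could apply such a method to find the cells and then match them across groups by counting edges. Our results show that fair SC reaches the optimal consistency threshold without a separate matching stage.

\medskip\noindent\textbf{Small eigengaps~~}
For low-rank matrices with independent additive noise, the Davis--Kahan bound is known to be pessimistic \citep{ovw18,ovw24}, although heterogeneous noise can bias eigenspaces \citep{lww}. The reduction to a compressed resolvent is standard in the study of outlier eigenvalues \citep{bgn,ky}. \citet{fan} develop resolvent expansions for normalized Laplacians with degrees above $\ln^6n$. We need to handle a linear constraint and the dependent noise of the degrees at $\Delta\asymp\ln n$. Lemma~\ref{lem:mom} is a simple instance of the recursive moment method \citep{ls}, and Lemma~\ref{lem:gap} uses a Lindeberg-type interpolation \citep[cf.][]{chat}.

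\medskip\noindent\textbf{Fairness~~}
The fairness notion is due to \citet{chier}. The algorithms, the model and the spectrum of its expected adjacency matrix are due to \citet{ksam}. \citet{gupta} generalize their theorem to constraints given by a representation graph, again with polynomial rates and an eigengap of order at least $\sqrt{an\ln n}$. \citet{wang} give a scalable way to compute the normalized fair embedding. We know of no earlier exponential rates or matching lower bounds for fair SC.

\section{Discussion}

Fair SC solves two problems at once. Placing a vertex draws on about $n$ vertex pairs, while matching clusters across groups draws on about $n^2$ pairs. We have shown that, for fixed $k$ and $h$, the normalized algorithm solves each problem at its own statistical limit.

Several questions remain open. We do not claim that the dependence of Theorem~\ref{thm:main} on growing $k$ and $h$ is optimal. Like the original theorem, ours assumes cells of equal size. We use this symmetry essentially, and with unequal groups the constraint may need to be modified to reach the same threshold.

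\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof has four parts and treats both algorithms together. Part~1 introduces a resolvent and bounds its rows. Part~2 studies its compression to the cells. Part~3 describes the eigenvectors computed by fair SC, and Part~4 deals with $k$-means.

\paragraph{Notation}
Fix $\beta\in(0,1/4]$ and $r>0$. Until the last paragraph of Part~4 we assume only \eqref{cond} and $\Delta\ge\ln n$. Positive constants $C,\gamma,\gamma_0,\gamma_1$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\beta$ and $r$. The value of $C$ may vary. Set
\[
\eta=\sqrt{q/\sigma},\qquad \tau_0=\sqrt{k(1/\rho+\eta^2)},\qquad\tau=\sqrt{1+M}\,\tau_0 .
\]
We choose $\widehat C$ last, so we may take $\rho$ and $\rho/q$ as large, and $\eta$ and $\tau$ as small, as needed. Note that $\rho\le\theta\le\Delta\le n$, $g\le2\theta$ and $\eta g=\sqrt{q\Delta/m}$.

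Write $W=P-aI+E$, where $P=\Ex W+aI$ and $E=(\xi_{ij})$ is centered with zero diagonal. Let $S\in\R^{n\times kh}$ and $T\in\R^{n\times k}$ have as columns the indicator vectors of the cells and of the clusters, scaled to unit length. Then $P=S\bar PS^T$ with $\bar P=S^TPS$.

The space $\R^{kh}$ of functions of a cell $(s,l)$ is the orthogonal sum of four subspaces: the constants $\mathcal U_0$, the mean-zero functions of $s$ alone $\Ugr$, the mean-zero functions of $l$ alone $\Ucl$, and the remainder $\Uint$. We have $\mathcal F=\{v:S^Tv\perp\Ugr\}$, and the range of $T$ is $S(\mathcal U_0\oplus\Ucl)$. A $kh\times kh$ matrix with entries $\alpha_a,\alpha_b,\alpha_c,\alpha_d$ on the four types of pairs of cells acts as a scalar on each of the four subspaces. The scalars on $\Ucl$ and $\Uint$ are
\begin{equation}\label{four}
\alpha_a-\alpha_b+(h-1)(\alpha_c-\alpha_d)\qquad\text{and}\qquad\alpha_a-\alpha_b-(\alpha_c-\alpha_d).
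\end{equation}
For $\bar P$ these are $\theta$ and $\theta-g$.

We use two published inequalities. First, if $E$ is symmetric with independent centered entries bounded by $1$, and the variances in each row sum to at most $\Delta$, then
\begin{equation}\label{bvh}
\Pr\big[\|E\|\ge4\sqrt\Delta+t\big]\le ne^{-t^2/C},\qquad t\ge0
\end{equation}
\citep[Corollary~3.12 and Remark~3.13]{bvh}. Second, let $F$ be a bounded symmetric matrix function of independent variables, let $F^{(e)}$ result from resampling variable $e$, and let $\Sigma=\frac12\sum_e\Ex'(F-F^{(e)})^2$, where $\Ex'$ averages over the resampling. Then for integers $q\ge1$ \citep[Theorem~4.2]{pmt},
\begin{equation}\label{pmt}
\Ex\Tr(F-\Ex F)^{2q}\le(4q)^q\,\Ex\Tr\Sigma^q .
\end{equation}

\subsection*{Part 1: A resolvent and its rows}

Let $x_i=(E\one)_i=d_i-(\Delta-a)$. In the unnormalized case put $\ell=\theta$ and $N=I$. In the normalized case put $\ell=\Delta-a$ and $N=D/\ell$. Define the event
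\[
\mathcal D=\{-(1-2\beta)\ell\le x_i\le\ell/\beta\ \text{ for all }i\}.
\]
Fix a smooth $\phi:\R\to[-1+\beta,2/\beta]$ that is the identity on $[-1+2\beta,1/\beta]$, with $|\phi'|\le1$ and $\phi''$ bounded. For $z$ in the disc $\mathbb D=\{z\in\mathbb C:|z-\theta|\le\beta^2\theta/12\}$ let
\[
\Lambda_i(z)=\begin{cases}z+\theta\,\phi(x_i/\ell)&\text{(unnormalized)},\\ z+(z-a)\,\phi(x_i/\ell)&\text{(normalized)},\end{cases}
\qquad A(z)=\diag(\Lambda_i(z))-E .
\]
Substituting $d_i=\Delta-a+x_i$ shows that
\begin{equation}\label{pencil}
L-(\Delta-z)N=A(z)-P\quad\text{and}\quad\beta I\preceq N\preceq(3/\beta)I\qquad\text{on }\mathcal D .
\end{equation}

We regard $A(z)$ as a function of an arbitrary real symmetric matrix $E$ with zero diagonal. We always have $\Lambda_i(\theta)\in[\beta\theta,3\theta/\beta]$ and $|\Lambda_i(z)-\Lambda_i(\theta)|\le\beta\theta/4$. Moreover,
\begin{equation}\label{lam}
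|\Lambda_i(z)-z|\lesssim|x_i|,\qquad|\partial\Lambda_i/\partial x_i|\lesssim1,\qquad|\partial^2\Lambda_i/\partial x_i^2|\lesssim1/\theta .
\end{equation}
If $\|E\|\le\beta\theta/4$, then all singular values of $A(z)$ are $\asymp\theta$, and $A(z)$ is positive definite for real $z$.

To obtain a globally smooth inverse, convolve the indicator of $\{\|E\|\le\beta\theta/8\}$ in each coordinate $\xi_{ij}$, $i<j$, with a fixed smooth density rescaled to $[-1/n,1/n]$. The result $\chi(E)\in[0,1]$ is invariant under vertex permutations. It equals $1$ for $\|E\|\le\beta\theta/8-1$ and $0$ for $\|E\|>\beta\theta/8+1$, and its first two partial derivatives are $O(n^2)$. Put
\[
G(z)=\chi(E)A(z)^{-1},\qquad\Omega=\{\|E\|\le\beta\theta/16\},
\]
with $G(z)=0$ where $\chi=0$. Then $\|G(z)\|\lesssim1/\theta$ and $\|EG(z)\|\lesssim1$ for every $E$. We record three facts.

\emph{The complement of $\Omega$ is negligible.} By \eqref{bvh} and $\theta^2=\rho\Delta\ge\rho\ln n$, we have $\Pr[\Omega^c]\le n^{-\gamma\rho}$. Let $p_0=\lfloor\gamma_0\rho\rfloor$ with a small $\gamma_0$, to be decreased in Lemma~\ref{lem:mom}. Then
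\begin{equation}\label{negl}
\Pr[\Omega^c]^{1/p}\le n^{-20}\qquad\text{for }1\le p\le8p_0 .
\end{equation}

\emph{One pair has little influence.} Suppose that $\Omega$ holds, and let a prime denote the effect of changing $\xi_{ij}=\xi_{ji}$ by at most $1$. Then $\chi$ remains $1$. By \eqref{lam}, $A'-A$ is supported on $\{i,j\}^2$ and has norm $O(1)$. If $Y=GB$ for a fixed $B$, then $Y'-Y=G'(A-A')Y$, and so
\begin{equation}\label{stab}
\|Y'-Y\|_F\lesssim(\|Y_i\|+\|Y_j\|)/\theta .
\end{equation}

\emph{Symmetry.} The vertex permutations that map groups to groups and clusters to clusters act transitively and preserve the law of $E$. They permute the columns of $S$ and of $T$, and $G$ is equivariant under them. Hence the laws of $\|X_i\|$, $\|Y_i\|$ and $w_i$ in the next lemma do not depend on $i$.

\begin{lemma}\label{lem:mom}
Let $z\in\mathbb D$ and $B\in\{S,T\}$, and let $s$ be the common norm of the rows of $B$. Put $Y=G(z)B$, $X=EY$, $u_i=\|Y_i\|^2$ and $w_i=\sum_j|\xi_{ij}|(u_i+u_j)$. Then
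\[
\|X_i\|_{L^{8p_0}}\le\frac s{20},\qquad\|Y_i\|_{L^{8p_0}}\lesssim\frac s\theta,\qquad\|w_i\|_{L^{p_0}}\lesssim\frac{\Delta s^2}{\theta^2}.
\]
\end{lemma}

\begin{proof}
Let $p=8p_0$, $x=\|X_i\|_{L^p}$ and $y=(s+x)/\theta$. On $\Omega$ we have $AY=B$, that is,
\begin{equation}\label{row}
\Lambda_iY_i=B_i+X_i .
\end{equation}
Let a prime denote flipping the edge indicator of $\{i,j\}$. On $\Omega$, \eqref{row} gives $X_i'-X_i=\Lambda_i'(Y_i'-Y_i)+(\Lambda_i'-\Lambda_i)Y_i$. On $\Omega^c$, all rows of $X,Y,X',Y'$ have norm $O(1)$. Since $y/\theta\ge n^{-3}$, equations \eqref{negl}--\eqref{row} give
\begin{equation}\label{incr}
\|Y_j\|_{L^p}\lesssim y,\qquad\|Y_j'-Y_j\|_{L^p}\lesssim y/\theta,\qquad\|X_i'-X_i\|_{L^p}\lesssim y .
\end{equation}
Using the real inner product, write $x^p=\sum_{j\ne i}\Ex[\xi_{ij}\psi_j]$ with $\psi_j=\langle Y_j,\|X_i\|^{p-2}X_i\rangle$. Conditioning on all other edges shows that $|\Ex[\xi_{ij}\psi_j]|\le P_{ij}\Ex|\psi_j'-\psi_j|$. The derivative of $v\mapsto\|v\|^{p-2}v$ has norm at most $p\|v\|^{p-2}$. By H\"older's inequality, \eqref{incr} and $\sum_jP_{ij}=\Delta$,
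\[
x^p\lesssim\Delta\Big[\frac y\theta(x+Cy)^{p-1}+p\,y^2(x+Cy)^{p-2}\Big].
\]
If $x>s/20$, then $y\le21x/\theta$, and dividing by $x^p$ yields $1\lesssim(p/\rho)\,e^{Cp/\theta}$. As $p\le8\gamma_0\rho\le8\gamma_0\theta$, this is false for small $\gamma_0$. The first two claims follow.

Let $\bar\xi_i=\sum_j|\xi_{ij}|\le d_i+\Delta$. From $\Ex e^{d_i}\le e^{2\Delta}$ and $p_0\le\Delta$ we get $\|\bar\xi_i\|_{L^{2p_0}}\lesssim\Delta$. Hence $\|\bar\xi_iu_i\|_{L^{p_0}}\lesssim\Delta s^2/\theta^2$. For the other half of $w_i$, take $p=p_0$. Symmetry, Jensen's inequality and the Cauchy--Schwarz inequality give
\begin{align*}
n\,\Ex\Big(\sum_j|\xi_{ij}|u_j\Big)^p
&\le\Ex\sum_{i,j}|\xi_{ij}|\,\bar\xi_i^{\,p-1}u_j^p\\
&\le\Big(\Ex\sum_i\bar\xi_i^{\,2p-1}\Big)^{1/2}\Big(\Ex\sum_j\bar\xi_ju_j^{2p}\Big)^{1/2}
\le n\,\|\bar\xi_1\|_{L^{2p}}^p\|u_1\|_{L^{4p}}^p .\qedhere
\end{align*}
\end{proof}

\subsection*{Part 2: The compressed resolvent}

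For real $z\in\mathbb D$ let $F=S^TG(z)S$ and $\bar F=\Ex F$. The eigenvalues of $\bar F$, and on $\Omega$ those of $F$, are $\asymp1/\theta$. By symmetry, $\bar F$ has the four-valued form described before \eqref{four}. Denote its scalars on $\Ucl$ and $\Uint$ by $f_{\rm cl}$ and $f_{\rm int}$. The next lemma says that the noise preserves the gap on average.

\begin{lemma}\label{lem:gap}
There is a deterministic real $z_0$ with $|z_0-\theta|\lesssim\sqrt\Delta$ at which $f_{\rm cl}=1/\theta$ and $|1/f_{\rm int}-\theta|\lesssim g/\theta$.
\end{lemma}

\begin{proof}
Take a unit vector $v\in S\,\Ucl$. On $\Omega$ we have $z\,v^TGv-1=v^TG(zI-A)v$. Now use \eqref{lam}, \eqref{negl}, $\Ex x_i^2\le\Delta$ and $\Ex\|Ev\|^2\le\Delta$ to get $|zf_{\rm cl}(z)-1|\le C\sqrt\Delta/\theta$. With this $C$, the continuous function $f_{\rm cl}-1/\theta$ has opposite signs at the points $\theta\pm2C\sqrt\Delta\in\mathbb D$. This gives $z_0$.

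Keep the function $E\mapsto G(z_0)$ fixed and vary the law of $E$. For $t\in[d,c]$, let $\Ex_t$ be the expectation under which the coordinates of type $c$ (same cluster, different groups) are centered Bernoulli$(t)$ variables, the others being unchanged. The symmetries and the bounds \eqref{bvh} and \eqref{negl} remain valid. At $t=d$, the law of $E$ is also invariant under permuting the cells of a single group. Thus $\alpha_c=\alpha_d$ for the matrix $\Ex_dF$, and by \eqref{four} its scalars on $\Ucl$ and $\Uint$ coincide.

Let $v$ be any unit vector and $\Phi(E)=v^TG(z_0)v$. Let $\psi_e$ be $\Phi$ as a function of the coordinate $e$ alone. Differentiating $t\psi_e(1-t)+(1-t)\psi_e(-t)$ gives
\[
\frac{d}{dt}\Ex_t\Phi=\sum_{e\text{ of type }c}\Ex_t\big[\psi_e(1-t)-\psi_e(-t)-t\psi_e'(1-t)-(1-t)\psi_e'(-t)\big].
\]
By the mean value theorem, each bracket is at most $\sup_{[-t,1-t]}|\psi_e''|$ in absolute value. This supremum is always $O(n^2)$. On $\Omega$, we have $\chi=1$ along the whole segment, where
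\[
\psi_e''=(Gv)^T(2\dot AG\dot A-\ddot A)(Gv),
\]
with dots denoting derivatives in the coordinate $e=\{i,j\}$. By \eqref{lam}, the middle matrix is supported on $\{i,j\}^2$ and has norm $O(1/\theta)$. By \eqref{stab}, the supremum is therefore $\lesssim((Gv)_i^2+(Gv)_j^2)/\theta$, with $G$ evaluated at the realized $E$. Every vertex lies in fewer than $hm$ pairs of type $c$, and $\|Gv\|\lesssim1/\theta$. With \eqref{negl} we obtain $|\frac d{dt}\Ex_t\Phi|\lesssim hm/\theta^3$.

Integrate over $[d,c]$, once with $v\in S\,\Ucl$ and once with $v\in S\,\Uint$. Since $g=hm(c-d)$, this gives $|f_{\rm cl}-f_{\rm int}|\lesssim g/\theta^3$. Both scalars are $\asymp1/\theta$, so the claim follows.
\end{proof}

From now on $A,G,F$ and $\Lambda_i$ are evaluated at $z_0$ unless an argument is shown.

\begin{lemma}\label{lem:fluct}
With probability at least $1-\delta/8$ we have $\|F-\bar F\|\lesssim\eta g/\theta^2$.
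\end{lemma}

\begin{proof}
Let $Y=GS$, with $u_i$ and $w_i$ as in Lemma~\ref{lem:mom}. Resampling the pair $\{i,j\}$ flips it with conditional probability $|\xi_{ij}|$. On $\Omega$, a flip with $A'-A=\Gamma$ changes $F$ by
\[
F'-F=Y^T(\Gamma G'\Gamma-\Gamma)Y .
\]
The middle matrix is supported on $\{i,j\}^2$ and has norm $O(1)$. Hence
\[
(F'-F)^2\preceq C(u_i+u_j)(Y_i^TY_i+Y_j^TY_j),\qquad\text{so that}\qquad\Sigma\preceq C\,Y^T\diag(w_i)Y .
\]
For a unit eigenvector $v$ of $Y^T\diag(w_i)Y$, Jensen's inequality bounds the $q$-th power of its eigenvalue $\sum_iw_i(Yv)_i^2$ by $\|Y\|^{2q-2}\sum_iw_i^q(Yv)_i^2$. Summing over an eigenbasis gives $\Tr\Sigma^q\le C^q\theta^{2-2q}\sum_iw_i^qu_i$ on $\Omega$. On $\Omega^c$ we have $\|\Sigma\|\lesssim n^2$. Since $q+1\le p_0$, H\"older's inequality, Lemma~\ref{lem:mom} with $s^2=1/m$, and \eqref{negl} yield
\[
\Ex\Tr\Sigma^q\le kh\Big(\frac{C\Delta}{m\theta^4}\Big)^q .
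\]
By \eqref{pmt} and Markov's inequality, $\|F-\bar F\|\lesssim\theta^{-2}\sqrt{q\Delta/m}$ except with probability $khe^{-2q}\le\delta/8$.
\end{proof}

\subsection*{Part 3: The eigenvectors computed by fair SC}

Let $\mathcal E$ be the event that $\mathcal D$ holds, that $\|E\|\le C\sqrt\Delta$, and that the bound of Lemma~\ref{lem:fluct} holds. By \eqref{bvh} we can choose $C$ so that $\Pr[\mathcal E^c]\le\Pr[\mathcal D^c]+\delta/4$. As $\rho$ is large, $\mathcal E\subseteq\Omega$.

Let $\omega_i$ be the average of $\theta\|(G(z)S)_i\|$ over the circle $|z-z_0|=\beta^2\theta/24$, which lies in $\mathbb D$. Lemma~\ref{lem:mom} and Minkowski's inequality give
\begin{equation}\label{omega}
\|\omega_i\|_{L^{p_0}}\lesssim m^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:vec}
On $\mathcal E$, up to multiplication from the right by an orthogonal matrix, $H$ consists of a constant column and a matrix $U\in\R^{n\times(k-1)}$ with $U^TNU=I$ and $U^TN\one=0$. Moreover,
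\[
U=\theta\,GTB+R,\qquad\|B\|\lesssim1,\quad\|R\|\lesssim\eta,\quad\|R_i\|\lesssim\eta\,\omega_i\ \ (i\in[n]),
\]
for some $B\in\R^{k\times(k-1)}$.
\end{lemma}

\begin{proof}
\emph{Reduction to the cells.} Put $Q=A-P$, $\Psi=GSF^{-1}$, $\Xi=F^{-1}-\bar P$ and $\bar\Xi=\bar F^{-1}-\bar P$. Then $\|\Psi\|\lesssim1$, $S^T\Psi=I$ and $Q\Psi=S\Xi$. The matrix $\bar\Xi$ is a scalar on each of the four subspaces. By Lemmas~\ref{lem:gap} and~\ref{lem:fluct},
\begin{equation}\label{xi}
\bar\Xi=0\text{ on }\Ucl,\qquad\bar\Xi\ge g/2\text{ on }\Uint,\qquad\|\Xi-\bar\Xi\|\lesssim\eta g .
\end{equation}
Every $v\in\R^n$ can be written as $\Psi\alpha+y$ with $\alpha=S^Tv$ and $S^Ty=0$. Then $\|\alpha\|\le\|v\|$ and
\begin{equation}\label{schur}
v^TQv=\alpha^T\Xi\alpha+y^TAy .
\end{equation}

\emph{Eigenvalues.} Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of the pair $(Q,N)$ restricted to $\mathcal F$. By \eqref{pencil} they are those of $(L,N)$ shifted by a constant, with the same eigenvectors. In particular, $\one$ is an eigenvector for $\nu_1$. We apply the min-max principle three times, using \eqref{xi} and \eqref{schur}.
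\begin{itemize}
\item The vectors with $\alpha\in\Uint$ have codimension $k$ in $\mathcal F$ and satisfy $v^TQv\gtrsim g\|\alpha\|^2+\theta\|y\|^2\gtrsim g\|v\|^2$. Hence $\nu_{k+1}\gtrsim g$.
\item The vectors with $\alpha\in\Ucl\oplus\Uint$ have codimension $1$ in $\mathcal F$ and satisfy $v^TQv\ge-C\eta g\|v\|^2$. Hence $\nu_2\ge-C\eta g$.
\item Testing with $\Psi\alpha$ for $\alpha\in\Ucl$ shows that $\nu_1\le C\eta g$. On the $k$-dimensional space of vectors $v=t\one/\sqrt n+\Psi\alpha$ with $\alpha\in\Ucl$, we therefore have
\[
v^TQv=\nu_1t^2\frac{\one^TN\one}n+\frac{2t}{\sqrt n}\one^TS\Xi\alpha+\alpha^T\Xi\alpha\le C\eta g\,(t^2+\|\alpha\|^2)\le C\eta g\|v\|^2,
\]
because $t^2+\|\alpha\|^2=\|S^Tv\|^2$. Hence $\nu_k\le C\eta g$.
\end{itemize}
Thus $\nu_k<\nu_{k+1}$, and $H$ has the stated form, with $U$ consisting of eigenvectors for $\nu_2,\dots,\nu_k$. The matrix $\nu=\diag(\nu_2,\dots,\nu_k)$ satisfies $\|\nu\|\lesssim\eta g$.

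\emph{Eigenvectors.} Since $\mathcal F^\perp=S\,\Ugr$, we have $QU=NU\nu+S\Gamma$ for some $\Gamma$ with columns in $\Ugr$. Let $X=S^TU$, whose columns are orthogonal to $\Ugr$. Multiplying by $\Psi^T$ gives $\Xi X=\Psi^TNU\nu+\Gamma$, so $\|\bar\Xi X-\Gamma\|\lesssim\eta g$. Let $\Pi$ be the projection onto $\Uint$. Projecting the last bound onto $\Ugr$ and onto $\Uint$ yields
\[
\|\Gamma\|\lesssim\eta g\qquad\text{and}\qquad\|\Pi X\|\lesssim\eta .
\]
Put $\Theta=\bar PX+\Gamma$. Then $AU-NU\nu=S\Theta$, so $\|\Theta\|\lesssim\theta$. The component of $\Theta$ in $\Uint\oplus\Ugr$ is $\Theta_\perp=(\theta-g)\Pi X+\Gamma$, of norm $O(\eta\theta)$. We can therefore write $S\Theta=\theta TB+S\Theta_\perp$ with $\|B\|\lesssim1$. Iterating $U=GS\Theta+GNU\nu$, where $\|GN\|\|\nu\|\lesssim\eta$, gives $U=\theta GTB+R$ with
\[
R=GS\Theta_\perp+\sum_{t\ge1}(GN)^tGS\,\Theta\,\nu^t .
\]
This shows that $\|R\|\lesssim\eta$. By \eqref{pencil}, $(-GN)^tGS$ is the $t$-th Taylor coefficient of $G(z)S$ at $z_0$. Cauchy's formula gives $\|((GN)^tGS)_i\|\le(C/\theta)^t\omega_i/\theta$ for all $t\ge0$, and hence $\|R_i\|\lesssim\eta\,\omega_i$.
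\end{proof}

\subsection*{Part 4: The $k$-means step}

We have $\|\diag(x_i)T\|_F^2=(k/n)\|E\one\|^2\le k\|E\|^2$. With \eqref{lam} and $|z_0-\theta|\lesssim\sqrt\Delta$, this gives
\begin{equation}\label{frob}
\|\theta GT-T\|_F=\|G(\theta I-A)T\|_F\lesssim\sqrt k\,(\sqrt\Delta+\|E\|)/\theta\qquad\text{on }\Omega .
\end{equation}
Assume now that $\mathcal E$ holds. Then $\|U-TB\|_F\lesssim\tau_0$ and $\|(N-I)T\|_F\lesssim\sqrt{k/\Delta}\le\tau_0$. The relations $U^TNU=I$ and $U^TN\one=0$ show that the square matrix $\tilde B=[\one/\sqrt k,\,B]$ satisfies $\|\tilde B^T\tilde B-I\|\lesssim\tau_0$. The same then holds for $\tilde B\tilde B^T$, so
\begin{equation}\label{simplex}
\|BB^T-(I_k-\one\one^T/k)\|\lesssim\tau_0 .
\end{equation}
In particular, $\|B_l-B_{l'}\|^2=2+O(\tau_0)$ for $l\neq l'$.

After an isometry and a rescaling, $k$-means is applied to the points $\sqrt{n/k}\,U_i\in\R^{k-1}\subset\R^k$. Let $\pi(i)$ be the true label of $i$, let $\hat\pi(i)$ be the returned label, and let $\hat B_1,\dots,\hat B_k$ be the returned centers. The centers $B_l$ with labels $\pi$ have cost $O(\tau_0^2n/k)$. By the approximation guarantee and the triangle inequality,
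\begin{equation}\label{cost}
\sum_i\|\hat B_{\hat\pi(i)}-B_{\pi(i)}\|^2\lesssim\tau^2n/k .
\end{equation}
Each cluster contains a vertex whose term is $O(\tau^2)$. So, after relabeling, $\|\hat B_l-B_l\|\lesssim\tau$ for all $l$. Each vertex with $\hat\pi(i)\ne\pi(i)$ then contributes at least $1$ to \eqref{cost}, which proves the bound in Remark~3.

Let $\zeta_i=\sqrt{n/k}\,(EGT)_i$ and $y_i=e_{\pi(i)}+\zeta_i$, where $e_l$ is the $l$-th unit row vector. By \eqref{row} and Lemma~\ref{lem:vec},
\[
\sqrt{n/k}\,U_i=(\theta/\Lambda_i)\,y_iB+\sqrt{n/k}\,R_i,\qquad\theta/\Lambda_i\asymp1 .
\]
Since $\hat B_{\hat\pi(i)}$ is a nearest center, \eqref{simplex} gives, for every $l$,
\[
2\big\langle\sqrt{n/k}\,U_i,\ \hat B_{\hat\pi(i)}-\hat B_l\big\rangle\ge\|\hat B_{\hat\pi(i)}\|^2-\|\hat B_l\|^2\ge-C\tau .
\]
Also by \eqref{simplex}, $\langle y_iB,\hat B_{l'}-\hat B_l\rangle=y_{il'}-y_{il}+O(\tau\|y_i\|)$. Hence
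\begin{equation}\label{vote}
y_{i,\hat\pi(i)}\ge\max_ly_{il}-C\Big(\tau(1+\|\zeta_i\|)+\sqrt{n/k}\,\|R_i\|\Big).
\end{equation}
If $\|\zeta_i\|\le1/4$, the coordinate $\pi(i)$ of $y_i$ exceeds all others by at least $1/2$. Thus $\hat\pi(i)=\pi(i)$ whenever $\|\zeta_i\|\le1/4$ and $\sqrt{n/k}\,\|R_i\|\le\gamma_1$, for a small constant $\gamma_1$.

Call $i$ \emph{bad} if $\|\zeta_i\|>1/4$ or $\omega_i>5\|\omega_i\|_{L^{p_0}}$. By Lemma~\ref{lem:mom} and Markov's inequality, the expected number of bad vertices is at most $2n5^{-p_0}$. Since $p_0/q$ is large, there are at most $n2^{-p_0}$ of them with probability at least $1-\delta/8$.

The number of vertices with $\sqrt{n/k}\,\|R_i\|>\gamma_1$ is $\lesssim(n/k)\|R\|_F^2\lesssim n\eta^2=nq/\sigma$. If $\sigma\ge\widehat Chq$, all such vertices are bad. Indeed, by \eqref{omega} and $n/k=hm$, a vertex that is not bad satisfies $\sqrt{n/k}\,\|R_i\|\lesssim\eta\sqrt h\le\widehat C^{-1/2}$. We have proved the following.

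\begin{lemma}\label{lem:final}
Under \eqref{cond} with $\widehat C=\widehat C(\beta,r)$ and $\Delta\ge\ln n$, the error bounds of Theorem~\ref{thm:main} hold with probability at least $1-\delta/2-\Pr[\mathcal D^c]$.
\end{lemma}

Finally take $\beta=1/4$. Bernstein's inequality gives $\Pr[\mathcal D^c]\le2n\exp(-\ell^2/(10\Delta))$. We have $\ell^2/\Delta=\rho$ in the unnormalized case and $\ell^2/\Delta\ge\Delta/4$ in the normalized case. The remaining hypotheses of Theorem~\ref{thm:main} therefore give $\Pr[\mathcal D^c]\le n^{-r}/2\le\delta/2$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We show that normalized fair SC behaves like a plurality vote among the true labels of the neighbors, and then compute the error of this vote. We keep the notation of Appendix~\ref{app:main}. Constants may now also depend on $k,h,M,\varepsilon$.

By the Chernoff bounds,
\begin{equation}\label{deg}
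\Pr[\mathcal D^c]\le n\,e^{-\ell(1-2\beta+2\beta\ln(2\beta))}+n(e\beta)^{\ell/\beta}.
\end{equation}
As $\Delta\ge(1+\varepsilon)\ln n$, this tends to zero for a small fixed $\beta$. Take $r=1$ and let $\delta\to0$ so slowly that $q=o(\min\{\rho,\sigma\})$. Then \eqref{cond} holds for large $n$, $\eta,\tau\to0$, and $\Pr[\mathcal E]\to1$.

\subsection*{Part 1: Reduction to a plurality vote}

Call a sequence of random variables $X$ \emph{tame} if for every $\kappa$ there is $t$ such that $\Pr[\|X\|>t]\le e^{-\kappa\rho}$ for large $n$. Call it \emph{negligible} if this holds for every $\kappa$ and every $t>0$. Both classes are closed under finite sums, and the product of a tame and a negligible sequence is negligible. A sequence bounded in $L^{p_0}$ is tame. By \eqref{bvh}, $\|E\|/\theta$ is negligible, and events of probability at most $\Pr[\Omega^c]$ may be ignored.

Let $Z=\sqrt{n/k}\,T$ be the $0/1$ membership matrix and $Y=GZ$, so that $\zeta_i=E_iY$.

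\begin{lemma}\label{lem:lin}
The vector $\zeta_i-E_iZ/\theta$ is negligible.
\end{lemma}

\begin{proof}
Let a star denote the effect of resampling all pairs that contain $i$. Then $Y^*$ has the law of $Y$ and is independent of $E_i$. We have
\[
\zeta_i-E_iZ/\theta=E_i(Y^*-Z/\theta)+E_i(Y-Y^*).
\]

\emph{First term.} Each coordinate has the form $\theta^{-1}\sum_j\xi_{ij}v_j$, where $v$ is a column of $\theta Y^*-Z$. Lemma~\ref{lem:mom} gives $\|v_j\|_{L^{p_0}}\lesssim1$. By \eqref{frob} and $an\le kh\Delta$, the variable $\bar v=\Delta^{-1}\sum_jP_{ij}v_j^2$ is negligible. Fix $\epsilon,\kappa>0$ and split the sum at $|v_j|=t$. By independence and Chebyshev's inequality,
\[
\Pr\Big[\Big|\sum_{|v_j|>t}\xi_{ij}v_j\Big|>\epsilon\theta\Big]\le\frac{\max_j\Ex[v_j^2;|v_j|>t]}{\epsilon^2\rho}\le\frac{t^2(C/t)^{p_0}}{\epsilon^2\rho}.
\]
For a large fixed $t$, this is eventually at most $e^{-\kappa\rho}$. For $|v_j|\le t$ we have $\ln\Ex[e^{\lambda\xi_{ij}v_j}\mid v]\le P_{ij}\lambda^2v_j^2e^{|\lambda|t}$. Taking $\lambda=\pm\kappa'\theta/\Delta$, so that $|\lambda|\le\kappa'$, gives
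\[
\Pr\Big[\Big|\sum_{|v_j|\le t}\xi_{ij}v_j\Big|>\epsilon\theta\ \Big|\ v\Big]\le2\exp\big(-\kappa'\epsilon\rho+\kappa'^2e^{\kappa't}\,\bar v\rho\big).
\]
Since $\kappa'$ is arbitrary and $\bar v$ is negligible, the first term is negligible. Bernstein's inequality shows that $E_iZ/\theta$ is tame. Hence $E_iY^*$ is tame as well.

\emph{Second term.} On $\Omega\cap\Omega^*$ we have $Y-Y^*=G(A^*-A)Y^*$, so
\[
\|E_i(Y-Y^*)\|\lesssim(\|E\|/\theta)\,\|(A^*-A)Y^*\|_F .
\]
It suffices to show that the last factor is tame. Row $i$ of $(A^*-A)Y^*$ has norm at most $C\theta\|Y_i^*\|+\|E_iY^*\|+\|\zeta_i^*\|$, which is tame. By \eqref{lam}, the squared norms of the other rows sum to at most
\[
C\sum_j(|\xi_{ij}|+|\xi^*_{ij}|)(\|Y_i^*\|^2+\|Y_j^*\|^2).
\]
This has $L^{p_0}$ norm $O(1/\rho)$. For the part with $\xi^*_{ij}$, that is the last claim of Lemma~\ref{lem:mom}. For the part with $\xi_{ij}$, condition on $E_i$ and use Minkowski's inequality and $\|\bar\xi_i\|_{L^{p_0}}\lesssim\Delta$.
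\end{proof}

Let $n_{il}$ be the number of neighbors of $i$ in $C_l$. Its mean is $\mu_1-a$ for $l=\pi(i)$ and $\mu_2$ otherwise. By Lemma~\ref{lem:lin}, $y_{il}-(n_{il}-\mu_2)/\theta$ is negligible. On $\mathcal E$, the error term in \eqref{vote} is $\lesssim\tau(1+\|\zeta_i\|)+\eta\sqrt m\,\omega_i$, which is negligible by Lemma~\ref{lem:mom} and \eqref{omega}.

Fix $\epsilon>0$. Since $J\le k\rho$, Markov's inequality shows that with probability tending to one, all but at most $ne^{-2J}$ vertices satisfy
\begin{equation}\label{plur}
n_{i,\hat\pi(i)}\ge\max_ln_{il}-\epsilon\theta .
\end{equation}

\subsection*{Part 2: The error of the vote}

For $l\ne\pi(i)$ let $X=(n_{il}-n_{i,\pi(i)})/\theta$, and let $s_n=\theta^2/\mu_1\to\infty$. By passing to subsequences we may assume that $\theta/\mu_1\to u$. Here $u\in[0,1)$ because $a=O(b)$. For bounded $t$, a centered Bernoulli$(p)$ variable has log-moment generating function $p(e^t-1-t)+O(p^2t^2)$. As $a\to0$, it follows that for every $\lambda\in\R$,
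\[
\frac1{s_n}\ln\Ex e^{\lambda s_nX}\to\frac{(1-u)(e^{u\lambda}-1)+e^{-u\lambda}-1}{u^2},
\]
where the limit is read as $\lambda^2-\lambda$ if $u=0$. The limit is finite and smooth on $\R$. By the G\"artner--Ellis theorem \citep[Theorem~2.3.6]{dz}, $X$ therefore satisfies a large deviation principle with speed $s_n$, whose rate function is the Legendre transform of the limit. This transform is finite and convex, vanishes at $-1$, and takes the value $(1+\sqrt{1-u})^{-2}=\lim J/s_n$ at $0$. Hence for every $\epsilon'>0$ there is $\epsilon>0$ such that, for large $n$,
\begin{equation}\label{ld}
e^{-(1+\epsilon')J}\le\Pr[X>\epsilon]\le\Pr[X\ge-\epsilon]\le e^{-(1-\epsilon')J}.
\end{equation}

\emph{Upper bound.} A mislabeled vertex that satisfies \eqref{plur} has $X\ge-\epsilon$ for some $l$. By \eqref{ld} and Markov's inequality, with probability tending to one at most $ne^{-(1-2\epsilon')J}$ vertices are mislabeled. If $J\ge(1+\varepsilon)\ln n$ and $\epsilon'$ is small, this number is less than $1$. In any case it is $o(n)$, so our labeling of the output clusters is the optimal one.

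\emph{Lower bound.} Suppose that $J\le(1-\varepsilon)\ln n$. For $i\in C_1$ consider the event $n_{i2}-n_{i1}>\epsilon\theta$, and let $p_n$ be its probability. For small $\epsilon'$, \eqref{ld} gives $np_n\to\infty$. Two such events are conditionally independent given $W_{ij}$, and both are decreasing in $W_{ij}$. Their intersection thus has probability at most $p_n^2/(1-a)^2=(1+o(1))p_n^2$. By Chebyshev's inequality, with probability tending to one at least $np_n/(2k)$ of the events occur. Each corresponding vertex that satisfies \eqref{plur} is misclassified. This leaves at least $ne^{-(1+2\epsilon')J}$ errors. As $\epsilon'$ was arbitrary, the theorem follows. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. Draw $\pi$ uniformly among the labelings with cells of size $m$. Draw $(i,j)$ uniformly among the pairs in the same cluster and in different groups, and draw $l\ne\pi(i)$ uniformly. Let $V_s$ be the group of $i$. We form a second labeling $\pi'$ in one of two ways:
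\begin{enumerate}
\item[(A)] exchange the labels of the cells $V_s\cap C_{\pi(i)}$ and $V_s\cap C_l$;
\item[(B)] exchange the labels of $i$ and of a uniformly chosen vertex of $V_s\cap C_l$.
\end{enumerate}
In both cases $\pi'$ has cells of size $m$ and $\pi'(i)\ne\pi'(j)$. The construction is invariant under renaming clusters and under vertex permutations that map groups to groups. The symmetries that fix a labeling act transitively on the vertices. Hence each of $i$ and $j$ is uniform on $[n]$ given $\pi$, and also given $\pi'$.

Let $\mathcal R$ be the worst-case expected error fraction of an estimator $\hat\pi$. If neither $i$ nor $j$ is misclassified, then $\hat\pi$ decides correctly whether they share a cluster. Averaging over the construction, we get
\[
4\mathcal R\ge\Ex\Big[{\Pr}_\pi[\hat\pi(i)\ne\hat\pi(j)]+{\Pr}_{\pi'}[\hat\pi(i)=\hat\pi(j)]\Big]\ge\tfrac12\,\Ex\,\mathcal A^2,
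\]
where $\mathcal A=\sum_W\sqrt{\Pr_\pi[W]\Pr_{\pi'}[W]}$ is the Hellinger affinity, which factorizes over vertex pairs. For $p'<p\le a$, the affinity $\alpha$ of Bernoulli$(p)$ and Bernoulli$(p')$ satisfies $\alpha\ge1-a$ and
\[
1-\alpha\le\frac{(p-p')^2}2\Big(\frac1p+\frac1{1-p'}\Big),\qquad\text{so}\qquad-\ln\alpha\le\frac{1-\alpha}{\alpha}\le\frac{(p-p')^2}{p(1-a)^2}.
\]
In case (A), exactly $4(h-1)m^2$ pairs change their probability, all between $c$ and $d$. In case (B), $4(m-1)$ pairs change between $a$ and $b$, and $4(h-1)m$ pairs change between $c$ and $d$. Thus $-\ln\mathcal A$ is at most $4\sigma^*/(1-a)^2$ in case (A) and at most $4\rho^*/(1-a)^2$ in case (B). Choosing the better case proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under the assumptions we have $\Delta\asymp an$, and therefore
\[
\rho\asymp\rho^*\asymp\frac{n(a-b+c-d)^2}{a},\qquad\sigma\asymp\sigma^*\asymp\frac{n^2(c-d)^2}{a}.
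\]
Clearly (ii) implies (i), and (i) implies (iii) by Theorem~\ref{thm:lower}. If (iii) holds, choose $\beta$ so that the bound in \eqref{deg} tends to zero, and apply Lemma~\ref{lem:final} with $\delta\to0$ slowly enough that $q=o(\min\{\rho,\sigma\})$. This gives (ii).
\end{proof}

\end{document}
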